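\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,cite}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\dd}{\boldsymbol{d}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{A Corrected Convergence Bound with a Short Proof for Cluster-Aware Multi-Round Updates in Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless Federated Learning (FL) can save uplink resources by letting clusters of devices take several gradient steps between transmissions. Sun et al.\ state a convergence bound for one such scheme, the Cluster-Aware Multi-round Update (CAMU). This paper shows that the bound is false as stated, so it has no proof at full strength. It fails for identical quadratic losses, under every choice of clusters, weights and local update frequencies. A corrected bound is then derived from the same assumptions by a three-step contraction argument. Its rate is the exact worst case for learning rates up to $2/(L+\mu)$, and it holds with equality on the counterexample. In that range, the original bound is valid up to a constant factor precisely when its rate is no faster than the corrected one. A second bound keeps the original coefficient of the initial error, under an explicit condition on the learning rate and the local update frequencies.
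\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} Learning (FL) over a wireless network divides a limited energy budget between local computation and model transmission. Convergence bounds often serve as the objective when this division is optimized. It therefore matters that they describe the effects of local steps and channel noise correctly.

Sun et al.\ \cite{sun} proposed the Cluster-Aware Multi-round Update (CAMU), in which each cluster takes its own number of gradient steps before a noisy upload. Their main result, \cite[Theorem 1]{sun}, asserts linear convergence to a noise floor at an explicit rate. It assumes smoothness, strong convexity and the local dissimilarity condition of Li et al.\ \cite{fedprox}.

Yuan and Li \cite{yuan} pointed out that this condition makes every stationary point of the global loss stationary for all local losses. Zhang and Li \cite{zhang} showed that a shared minimizer permits arbitrarily many local steps. Qu et al.\ \cite{qu} and Qin et al.\ \cite{qin} obtained rates for stochastic local updates in that setting. Haddadpour and Mahdavi \cite{hm} analyzed local descent under bounded gradient diversity. Wang et al.\ \cite{fednova} showed that unequal numbers of local steps in general change the objective being minimized.

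Another line of work regards a communication round as a contraction. Malinovsky et al.\ \cite{malinovsky} and Mangold et al.\ \cite{mangold} used this view to study the fixed point of local methods. Closest to the present argument, Larsson and Michelusi \cite{lm} developed a contraction framework that covers local updates and communication noise. These analyses must also estimate the distance from the fixed point to the optimum.

Our aim was a simpler proof of \cite[Theorem 1]{sun}. That aim cannot be met for the statement as printed, because it is false. We give a short proof of a tight replacement instead. The results are the following:
\begin{itemize}
\item The stated bound is refuted for every cluster architecture, including at arbitrarily small learning rates.
\item A corrected bound is proved with no additional hypothesis, and its rate and coefficients are shown to be tight in a precise sense.
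\item A bound with the original coefficient of the initial error is proved under an explicit condition, using dissimilarity only at the global iterates.
\end{itemize}

The contraction method is not new. The corrected bound combines the recursion of \cite{malinovsky,lm} with the observation in \cite{yuan}, which makes the fixed point equal to the optimum and removes the distance estimate. We are not aware of an earlier correction of \cite{sun}. No result of these papers is assumed in the proofs.

Section II fixes the model. Section III states the counterexample and the corrected bounds. Section IV discusses resource optimization, Section V gives numerical examples, and Section VI concludes. The proofs are in the appendices.

\textit{Notation}: Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\E$ is expectation. The $n$-fold composition of a map $\phi$ is $\phi^n$. Sums over $c$ run over all clusters, and sums over $k$ run over the devices of cluster $c$.

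\section{System Model}

As in \cite{sun}, a base station (BS) trains a model $\w\in\mathbb{R}^q$ with $K$ devices. They form $C$ clusters of sizes $K_1,\dots,K_C$.

\subsection{Learning Model}

Device $k$ of cluster $c$ has a differentiable loss $F_{k,c}$. The cluster losses and the global loss are
\begin{equation}
F_c=\sum_k G_{k,c}F_{k,c},\qquad F=\sum_c G_cF_c,
\end{equation}
where the weights are positive and $\sum_kG_{k,c}=\sum_cG_c=1$. With learning rate $\lambda>0$, one local update of cluster $c$ is
\begin{equation}
\phi_c(\w)=\w-\lambda\nabla F_c(\w).
\end{equation}
Cluster $c$ applies it $N_c$ times per round. CAMU selects $N_c$ by a threshold rule; we allow any positive integers. A noiseless round is the map
\begin{equation}
\Phi(\w)=\sum_cG_c\,\phi_c^{N_c}(\w).
\end{equation}

\subsection{Communication Model}

The leader of cluster $c$ uploads with power scalar $p_c$ over a channel $\boldsymbol{h}_c$. The upload incurs a zero-mean error with mean squared norm $\sigma_n^2/(p_c^2\|\boldsymbol{h}_c\|^2)$, independent of the other errors and of the past. This is the model underlying the calculation in \cite[Appendix I]{sun}. Thus
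\begin{equation}\label{iter}
\w^{[t+1]}=\Phi(\w^{[t]})+\z^{[t]},
\end{equation}
where $\z^{[t]}$ has mean zero, is independent of $\w^{[t]}$, and satisfies
\begin{equation}
\E\|\z^{[t]}\|^2=\nu:=\sum_cG_c^2\frac{\sigma_n^2}{p_c^2\|\boldsymbol{h}_c\|^2}.
\end{equation}
If $\sigma_n^2$ is meant per coordinate, replace $\nu$ by $q\nu$ in our bounds. We assume $\E\|\w^{[0]}\|^2<\infty$.

\section{Convergence of the CAMU Strategy}

\subsection{Assumptions and the Stated Bound}

The assumptions of \cite{sun} are as follows, with $0<\mu\le L$ and $\delta,\delta_c\ge1$.

\textbf{A1}\quad Each $\nabla F_{k,c}$ is $L$-Lipschitz.

\textbf{A2}\quad Each $F_{k,c}$ is $\mu$-strongly convex.

\textbf{A3}\quad $F$ is twice continuously differentiable.

\textbf{A4}\quad For every $\w$ and every cluster,
\begin{align}
\sum_cG_c\|\nabla F_c(\w)\|^2&\le\delta^2\|\nabla F(\w)\|^2,\label{a4}\\
\sum_kG_{k,c}\|\nabla F_{k,c}(\w)\|^2&\le\delta_c^2\|\nabla F_c(\w)\|^2.
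\end{align}

Two points of interpretation need comment. First, the formula printed for \textbf{A1} in \cite{sun} omits the gradients. A globally Lipschitz function cannot be strongly convex, so we use the usual meaning of $L$-smoothness, as the proof in \cite{sun} does.

Second, \cite{sun} writes \textbf{A4} for devices at the iterates $\w^{[t]}$, and applies it at both levels. The device form implies \eqref{a4} by Jensen's inequality. For Gaussian noise with $\sigma_n>0$, requiring \textbf{A4} almost surely at the iterates is the same as requiring it everywhere. Indeed, $\w^{[1]}$ then has a positive density, while the set where \textbf{A4} fails is open. Proposition 1 and Theorem 2 below hold under either reading, with or without noise.

Averaging shows that $F_c$ and $F$ also satisfy \textbf{A1} and \textbf{A2}. Let $\w^*$ be the minimizer of $F$, and put
\[
\Delta_T=\E[F(\w^{[T]})-F(\w^*)],\qquad \bar N=\sum_cG_cN_c .
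\]
The assertion of \cite[Theorem 1]{sun} is that, after $T$ rounds,
\begin{equation}\label{claim}
\Delta_T\le A^T\Delta_0+\frac{1-A^T}{1-A}\,\nu,
\end{equation}
where, using $\sum_kG_{k,c}=1$,
\begin{equation}
\begin{aligned}
A=1&+\mu L\lambda^2\delta^2\sum_cN_cG_c^2\delta_c^2\sum_kG_{k,c}^2\\
&-2\mu\lambda\delta\sum_cN_cG_c\delta_c .
\end{aligned}
\end{equation}
The accompanying condition for convergence is
\begin{equation}\label{step}
\lambda<\frac{2}{L\delta G_c\delta_c\sum_kG_{k,c}^2}\quad\text{for all }c.
\end{equation}

\subsection{Failure of the Stated Bound}

\noindent\textbf{Proposition 1:} \textit{Fix any clusters, weights and frequencies. Give every device the loss $\frac L2\|\w\|^2$, and let $0<\lambda<1/L$. Then \textbf{A1}--\textbf{A4} and \eqref{step} hold with $\mu=L$ and $\delta=\delta_c=1$. With $R=\big(\sum_cG_c(1-\lambda L)^{N_c}\big)^2$,
\begin{equation}\label{exact}
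\Delta_T=R^T\Delta_0+\frac L2\,\frac{1-R^T}{1-R}\,\nu .
\end{equation}
Unless $K=N_1=1$, we have $R>A$, and \eqref{claim} fails at $T=1$ for all sufficiently large $\Delta_0$. If $K=N_1=1$, it fails whenever $L>2$ and $\nu>0$.}

\textit{Proof:} See Appendix I.
\vspace{2mm}

For small $\lambda$ we have $0<A<1$, which is the regime considered in \cite{sun}. If also $\nu=0$ and $\Delta_0>0$, the ratio of the two sides of \eqref{claim} is $(R/A)^T$. When $R>A$, neither a constant factor nor a shift of the round index can repair the statement.

Three steps in \cite[Appendix I]{sun} are invalid. The first is the estimate $\|\sum_ia_i\boldsymbol{x}_i\|^2\le\sum_ia_i^2\|\boldsymbol{x}_i\|^2$ for gradients, which fails for two equal nonzero vectors with positive weights. The second uses \textbf{A4}, an upper bound on norms, as a lower bound on inner products. The third drops the factor $L/2$ from the noise term in the last line.

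\subsection{Convergence Analysis}

The following theorem replaces \eqref{claim}.

\vspace{2mm}
\noindent\textbf{Theorem 1:} \textit{Assume \textbf{A1}, \textbf{A2} and \textbf{A4}. For $\lambda>0$, let
\[
\rho=\max\{|1-\lambda\mu|,|1-\lambda L|\},\quad
B=\Big(\sum_cG_c\rho^{N_c}\Big)^2 .
\]
Then, for every $T\ge1$,
\begin{equation}\label{main}
\Delta_T\le\frac L\mu\,B^T\Delta_0+\frac L2\,\frac{1-B^T}{1-B}\,\nu ,
\end{equation}
where the last quotient means $T$ if $B=1$. Moreover, $B<1$ if and only if $\lambda<2/L$.}

\textit{Proof:} See Appendix II.
\vspace{2mm}

The proof observes that every local update fixes $\w^*$ and is $\rho$-Lipschitz. It never compares gradients of different clusters or tracks the drift between them. This is why $\delta$ and $\delta_c$ do not appear, and why the admissible learning rates do not depend on $N_c$.

\vspace{2mm}
\noindent\textbf{Proposition 2:} \textit{The bound \eqref{main} is tight in the following senses.}
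\begin{enumerate}
\item[(a)] \textit{It is an equality in the setting of Proposition 1. In particular, the coefficient $L/2$ is attained.}
\item[(b)] \textit{For any parameters with $\lambda\le2/(L+\mu)$, there are losses satisfying \textbf{A1}--\textbf{A4} such that $\Delta_T\ge B^T\Delta_0$ for all $T$ and all initial models.}
\item[(c)] \textit{For $\mu=1$ and each integer $L\ge3$, there is a noiseless instance satisfying \textbf{A1}--\textbf{A4}, with $\lambda=1/L$, for which $\Delta_1>10^{-3}(L/\mu)\Delta_0$. A coefficient of order $L/\mu$ is therefore unavoidable in general.}
\end{enumerate}

\textit{Proof:} See Appendix III.

\vspace{2mm}
\noindent\textbf{Corollary 1:} \textit{Fix parameters with $\lambda\le2/(L+\mu)$ and $0<A<1$. Then \eqref{claim} holds up to a constant factor, uniformly over $T$, initial models and losses satisfying \textbf{A1}--\textbf{A4}, if and only if $A\ge B$. In that case the factor $\max\{L/\mu,L/2\}$ suffices.}

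\textit{Proof:} See Appendix III.
\vspace{2mm}

By Proposition 2(c), keeping the coefficient $1$ in front of $\Delta_0$, with a rate below $1$, requires a restriction. To state one, define $s,m\ge0$ by
\[
s^2=\sum_cG_c(N_c-\bar N)^2,\qquad m^2=\sum_cG_c\binom{N_c}{2}^2,
\]
and set
\begin{equation}
\begin{aligned}
\varepsilon&=\lambda s\sqrt{\delta^2-1}+\lambda^2L\delta m,\\
a&=\min\{\lambda\bar N,\ 2/L-\lambda\bar N\}-\varepsilon .
\end{aligned}
\end{equation}

\noindent\textbf{Theorem 2:} \textit{Assume \textbf{A1} and \textbf{A2}, and suppose that \eqref{a4} holds almost surely at each $\w^{[t]}$. If $a>0$, then $\tilde A=1+\mu La^2-2\mu a$ lies in $[0,1)$, and
\begin{equation}\label{second}
\Delta_T\le\tilde A^T\Delta_0+\frac L2\,\frac{1-\tilde A^T}{1-\tilde A}\,\nu .
\end{equation}
If $s\sqrt{\delta^2-1}<\bar N$, then $a>0$ for all small $\lambda$. If $s\sqrt{\delta^2-1}>\bar N$, there is a noiseless instance that, for all small $\lambda$, meets the assumptions in the first sentence and has $\Delta_T\ge\Delta_0>0$ for every $T$.}

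\textit{Proof:} See Appendix IV.
\vspace{2mm}

For one device taking one step, with $\delta=\delta_1=1$ and $\lambda<2/L$, we obtain $\tilde A=A$. Then \eqref{second} is \eqref{claim} with the factor $L/2$ restored.

The proof treats a round as a gradient step with relative error, a classical device; see \cite{karimi} and \cite[Section 5.1]{danilova}. The first term of $\varepsilon$ measures the objective inconsistency identified in \cite{fednova}. The second comes from a standard drift estimate, similar to \cite[Lemma 3]{xiang}.

\section{Consequences for Resource Optimization}

The objective minimized in \cite{sun} is $\nu/(1-A)$. For $\lambda<2/L$, Theorem 1 supplies the valid replacement
\begin{equation}
\limsup_{T\to\infty}\Delta_T\le\frac{L\nu}{2(1-B)} .
\end{equation}
For fixed frequencies with $A<1$, both objectives are positive multiples of $\nu$. They therefore select the same transmit powers.

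Their dependence on the frequencies differs. Under \eqref{step}, $A$ decreases linearly in each $N_c$, so $\nu/(1-A)$ tends to zero as local computation grows. The corrected objective never falls below $L\nu/2$, because local computation cannot remove the noise of the last upload. These remarks concern the bound only, and do not bear on the accuracies measured in \cite{sun}.

\section{Numerical Examples}

Table \ref{tab} evaluates the three rates for the common loss $\frac12\|\w\|^2$, with equal weights, $\mu=L=\delta=\delta_c=1$ and no noise. In each row, $B$ equals the true ratio $\Delta_{t+1}/\Delta_t$. Every row satisfies \eqref{step} and $0<A<1$. The last row shows that the iteration can diverge under these two conditions.

\begin{table}[h]
\centering
\caption{Stated and corrected rates, to three decimals}
\label{tab}
\begin{tabular}{cccc|ccc}
\hline
$C$&$K_c$&$(N_c)$&$\lambda$&$A$&$B$&$\tilde A$\\
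\hline
1&1&$(2)$&$1/4$&0.125&0.316&0.316\\
2&1&$(1,1)$&$1/2$&0.125&0.250&0.250\\
2&2&$(1,3)$&$1/4$&0.031&0.343&0.400\\
2&1&$(1,1)$&$7/2$&0.125&6.250&n/a\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The convergence bound stated for CAMU is false, but its qualitative conclusion holds for $\lambda<2/L$: the error decays linearly to a floor proportional to the channel noise. The dissimilarity assumption gives all clusters the same minimizer, and contraction toward that point proves the corrected bound in a few lines.

\section{Appendix I}

Put $x=\lambda L\in(0,1)$. All losses coincide, so \textbf{A1}--\textbf{A4} hold with the stated constants. The right side of \eqref{step} is at least $2/L$. Since $\Phi(\w)=\sqrt R\,\w$, equation \eqref{iter} gives $\Delta_{t+1}=R\Delta_t+L\nu/2$. This proves \eqref{exact}.

By Bernoulli's inequality,
\begin{align*}
(1-x)^{N_c+N_{c'}}&>1-x(N_c+N_{c'}),\\
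(1-2x+x^2)^{N_c}&\ge1-2xN_c+x^2N_c,
\end{align*}
and the second inequality is strict if $N_c\ge2$. Expand
\[
R=\sum_{c,c'}G_cG_{c'}(1-x)^{N_c+N_{c'}} .
\]
Applying the first inequality for $c\ne c'$ and the second for $c=c'$ yields
\begin{equation}
R\ge1-2x\bar N+x^2\sum_cN_cG_c^2\ge A,
\end{equation}
where the last step uses $\sum_kG_{k,c}^2\le1$. The left inequality is strict if $C\ge2$ or some $N_c\ge2$. The right one is strict if some $K_c\ge2$. Hence $R>A$ unless $K=N_1=1$, in which case $R=A$. Both failure statements now follow from
\[
\Delta_1-(A\Delta_0+\nu)=(R-A)\Delta_0+(L/2-1)\nu .
\]
This proves Proposition 1.

\section{Appendix II}

\textit{Step 1: each $\phi_c$ fixes $\w^*$.} The right side of \eqref{a4} vanishes at $\w^*$. Hence $\nabla F_c(\w^*)=\boldsymbol{0}$ for every $c$.

\textit{Step 2: each $\phi_c$ is $\rho$-Lipschitz.} If $F_c$ is twice continuously differentiable, the Jacobian $\boldsymbol{I}-\lambda\nabla^2F_c$ is symmetric with eigenvalues in $[1-\lambda L,1-\lambda\mu]$. Its norm is thus at most $\rho$. For general $F_c$, convolve with smooth probability densities whose supports shrink to the origin. This preserves \textbf{A1} and \textbf{A2}, and the gradients converge pointwise, so the Lipschitz bound passes to the limit.

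\textit{Step 3: average and add the noise.} By Steps 1 and 2,
\[
\|\Phi(\w)-\w^*\|\le\sum_cG_c\rho^{N_c}\|\w-\w^*\|=\sqrt B\,\|\w-\w^*\| .
\]
Let $e_t=\E\|\w^{[t]}-\w^*\|^2$. The noise has mean zero and is independent of $\w^{[t]}$, so $e_{t+1}\le Be_t+\nu$. Therefore
\[
e_T\le B^Te_0+(1+B+\dots+B^{T-1})\nu .
\]
Finally, \textbf{A1} and \textbf{A2} give $\frac\mu2e_t\le\Delta_t\le\frac L2e_t$, which yields \eqref{main}. Also $B<1$ exactly when $\rho<1$, that is, when $\lambda<2/L$. This proves Theorem 1.

\section{Appendix III}

(a) In Proposition 1 we have $\mu=L$ and $B=R$. Thus \eqref{exact} is \eqref{main} with equality.

(b) Here $\rho=1-\lambda\mu$. Give every device the loss $\frac\mu2\|\w\|^2$, which satisfies \textbf{A1}--\textbf{A4} for all $L\ge\mu$ and $\delta,\delta_c\ge1$. Then $\Phi(\w)=\sqrt B\,\w$, so $\Delta_{t+1}=B\Delta_t+\mu\nu/2\ge B\Delta_t$.

(c) Take two single-device clusters with $G_1=G_2=\frac12$ and $N_1=N_2=L$. On $\mathbb{R}^2$, let
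\[
F_1=w_1^2+w_1w_2+w_2^2,\qquad F_2=\tfrac12(w_1^2+Lw_2^2).
\]
The Hessians have eigenvalues $\{1,3\}$ and $\{1,L\}$, so \textbf{A1}--\textbf{A3} hold. Since $\|\nabla F_c(\w)\|\le L\|\w\|\le L\|\nabla F(\w)\|$, \textbf{A4} holds with $\delta=L$ and $\delta_c=1$.

Start at $(1,0)=\frac12(1,1)+\frac12(1,-1)$, where $\Delta_0=\frac34$. The two summands are eigenvectors of $\nabla^2F_1$, and cluster 2 keeps the second coordinate at zero. The second coordinate of $\w^{[1]}$ therefore has modulus
\[
\tfrac14\Big[\big(1-\tfrac1L\big)^L-\big(1-\tfrac3L\big)^L\Big]
\ge\tfrac14\Big[\tfrac8{27}-e^{-3}\Big]>0.06 .
\]
Hence $\Delta_1\ge\frac12F_2(\w^{[1]})>\frac L4(0.06)^2>10^{-3}L\Delta_0$. This proves Proposition 2.

For Corollary 1, suppose first that $A\ge B$. The right side of \eqref{main} is nondecreasing in $B$, so \eqref{claim} holds with the stated factor. Conversely, suppose that it holds with a factor $M$. The losses in (b) give
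\[
B^T\Delta_0\le M\big(A^T\Delta_0+\nu/(1-A)\big).
\]
Letting $\Delta_0\to\infty$ shows that $B^T\le MA^T$ for every $T$. Thus $B\le A$.

\section{Appendix IV}

Suppose that $a>0$. Then $\lambda\le\lambda\bar N<2/L$, so each $\phi_c$ is $1$-Lipschitz by Step 2 of Appendix II. Also $a\le1/L$, whence
\[
\tilde A=1-\frac\mu L\big[1-(1-La)^2\big]\in[0,1).
\]

Condition on $\w=\w^{[t]}$, and write $\g=\nabla F(\w)$, $\g_c=\nabla F_c(\w)$ and $\dd=\w-\Phi(\w)$. Because $\phi_c$ is $1$-Lipschitz, no local step is longer than the first, whose length is $\lambda\|\g_c\|$. Hence
\[
\|\nabla F_c(\phi_c^n(\w))-\g_c\|\le n\lambda L\|\g_c\| .
\]
Summing the local steps gives the identity
\begin{align*}
\dd-\lambda\bar N\g={}&\lambda\sum_cG_c(N_c-\bar N)(\g_c-\g)\\
&+\lambda\sum_cG_c\sum_{n=0}^{N_c-1}\big[\nabla F_c(\phi_c^n(\w))-\g_c\big].
\end{align*}
By \eqref{a4}, $\sum_cG_c\|\g_c-\g\|^2\le(\delta^2-1)\|\g\|^2$. The Cauchy--Schwarz inequality with weights $G_c$ bounds the norm of the first term by $\lambda s\sqrt{\delta^2-1}\,\|\g\|$, and that of the second by
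\[
\lambda^2L\sum_cG_c\binom{N_c}{2}\|\g_c\|\le\lambda^2L\delta m\|\g\| .
\]
Thus $\|\dd-\lambda\bar N\g\|\le\varepsilon\|\g\|$, and
\[
\|L\dd-\g\|\le\big(|1-L\lambda\bar N|+L\varepsilon\big)\|\g\|=(1-La)\|\g\| .
\]
Smoothness and the zero mean of the noise now give
\begin{align*}
&\E[F(\w^{[t+1]})\mid\w]-F(\w)\\
&\quad\le-\g^\top\dd+\tfrac L2\|\dd\|^2+\tfrac L2\nu\\
&\quad=\tfrac1{2L}\big(\|L\dd-\g\|^2-\|\g\|^2\big)+\tfrac L2\nu\\
&\quad\le-\big(a-\tfrac L2a^2\big)\|\g\|^2+\tfrac L2\nu .
\end{align*}
Strong convexity implies $\|\g\|^2\ge2\mu[F(\w)-F(\w^*)]$, and $a-La^2/2>0$. Therefore $\Delta_{t+1}\le\tilde A\Delta_t+L\nu/2$, which gives \eqref{second}.

Put $\beta=\sqrt{\delta^2-1}$. For small $\lambda$ we have $a=\lambda(\bar N-s\beta)-\lambda^2L\delta m$, which is positive if $s\beta<\bar N$ and $\lambda$ is small enough.

Finally, suppose that $s\beta>\bar N$. Take $q=1$, $\mu=L=1$, $\nu=0$ and $w^{[0]}=1$. Give every device of cluster $c$ the loss $\frac12(w-u_c)^2$, where $u_c=\beta(N_c-\bar N)/s$. Then
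\[
\sum_cG_cu_c=0,\quad\sum_cG_cu_c^2=\beta^2,\quad\sum_cG_cN_cu_c=s\beta .
\]
It follows that $F(w)-F(w^*)=w^2/2$. Condition \eqref{a4} reads $w^2+\beta^2\le\delta^2w^2$, and so holds for $w\ge1$. For $\lambda<1$, the map
\[
\Phi(w)=\sum_cG_c\big[u_c+(1-\lambda)^{N_c}(w-u_c)\big]
\]
is increasing, and $\Phi(1)=1+\lambda(s\beta-\bar N)+O(\lambda^2)$. For all small $\lambda$, this exceeds $1$, so every iterate is at least $1$. Hence \eqref{a4} holds at every iterate, and $\Delta_T\ge\Delta_0=\frac12$ for all $T$. This proves Theorem 2.

\end{document}
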